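\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bs{X}}
\newcommand{\Y}{\bs{Y}}
\newcommand{\Z}{\bs{Z}}
\newcommand{\W}{\bs{W}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\vv}{\bs{v}}
\newcommand{\tp}{\bs{\tau}_p}
\newcommand{\tn}{\hat{\bs{\tau}}_{np}}
\newcommand{\Sig}{\bs{\Sigma}_p}

\title{\bf An elementary proof of the Gaussian approximation\\ for high-dimensional rank correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of linear hypotheses about a large Kendall correlation matrix rest on a Gaussian approximation, uniform over hyper-rectangles, for linear transforms of the empirical Kendall's taus. Perreault, Ne\v{s}lehov\'a and Duchesne deduced this approximation from a general theorem on high-dimensional $U$-statistics. We prove it from first principles in about two pages. When a rectangle is smoothed by the logistic function $f$, the quantity $f(1-f)$ controls both the smoothing error and the error in Lindeberg's replacement argument, and one Gaussian integration by parts bounds its expectation. The degenerate part of the $U$-statistic is handled by counting terms. No high-dimensional limit theorem, anti-concentration inequality or maximal inequality for $U$-statistics is assumed, and the theorem is obtained at full strength.
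\end{abstract}

\noindent{\it Keywords:} Gaussian approximation, Kendall's tau, Lindeberg's method, $U$-statistic.

\section{Introduction}

Parsimonious models for a random vector $\X=(X_1,\ldots,X_d)$ often force its $p=d(d-1)/2$ pair-wise Kendall's taus to follow a pattern, such as a block or Toeplitz structure. With $\tp$ denoting the vector of these coefficients, many such patterns can be written as
\begin{equation}\label{eq:H0}
H_0:\ \tp=\bs{B}\bs{\beta}\quad\text{for some}\quad \bs{\beta}\in[-1,1]^L,
\end{equation}
for a given $p\times L$ matrix $\bs{B}$ of rank $L<p$. \cite{PND} test $H_0$ by measuring the distance from the empirical estimator of $\tp$ to the column space of $\bs{B}$. For fixed $d$, their limit theorems follow from the asymptotic normality of $U$-statistics through the lemmas of Slutsky and Le Cam. Their principal theorem, and the subject of this paper, is Theorem~2.1, which allows $p$ to be much larger than the sample size $n$.

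The original proof checks the hypotheses of Theorem~2.1 of \cite{Chen}, so the difficulty lies in the latter result. Chen's proof combines a maximal inequality for degenerate $U$-statistics with the high-dimensional central limit theory of \cite{CCK13,CCK17}. That theory in turn uses a Slepian--Stein interpolation, a truncation, a recursive inequality for the approximation error, and the anti-concentration inequality of \cite{Nazarov}.

Several other routes to the central limit theorem for sums are now available. \cite{Koike} and \cite{CCKK22} combine Stein kernels with the randomized Lindeberg method of \cite{DZ}. Rates of order $n^{-1/2}$, up to logarithms, were recently reached for arbitrary covariance matrices by \cite{CCKK26}, \cite{HC} and \cite{LM}. The argument closest to ours is the logistic--Slepian comparison behind Theorem~2(ii) of \cite{CCKK26}. It exchanges summands with independent copies along an interpolation and expands to fourth order, and it is used together with a maximal inequality and an anti-concentration inequality. These works obtain faster rates than the one sought here. To apply any of them to Kendall's tau, one must still control the degenerate part of the $U$-statistic.

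The contribution of this paper is a complete proof which uses only the third-order replacement argument of \cite{Lindeberg}, Gaussian integration by parts, and the inequalities of H\"older, Jensen and Markov. It involves no truncation, recursion, randomization or Gaussian comparison theorem.

Each ingredient has antecedents. The logistic smoothing function goes back to \cite{McFadden} and was used for Gaussian approximation by \cite{GZ} and \cite{CCKK26}. Lemma~\ref{lem:gauss} is a logistic version of the integration by parts with which \citet[Theorem~1]{CK} prove anti-concentration; in this version their passages to the limit are unnecessary. Exploiting the Gaussian summands of a Lindeberg hybrid is a classical device, used in high dimensions by \cite{KR} and \cite{Lopes} for nonsingular covariance matrices. The count in Lemma~\ref{lem:count} is the usual one for moments of $U$-statistics \citep[Chapter~5]{Serfling}, with the dependence on the order of the moment retained. What we add is the observation that these pieces fit together directly: each replacement error is bounded pointwise by the very function whose expectation the integration by parts controls.

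Section~\ref{sec:prelim} states the theorem and explains the idea of the proof. Section~\ref{sec:null} derives the null distributions of the test statistics, and Section~\ref{sec:discussion} concludes. The proofs are given in Appendices~\ref{app:main} and~\ref{app:null}.

\section{Preliminary considerations}\label{sec:prelim}

\subsection{Notation}

Inequalities between vectors hold coordinate by coordinate, and $\x+t$ is the vector obtained by adding the scalar $t$ to every coordinate of $\x$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\bs{I}_p$ for the identity matrix, and $\rightsquigarrow$ for convergence in distribution. The class $\mathcal{E}_p$ consists of the sets $\{\x\in\R^p:\bs{a}\leqslant\x\leqslant\bs{b}\}$ with $\bs{a},\bs{b}\in[-\infty,\infty]^p$. Gaussian vectors may have singular covariance matrices. The letter $C$ stands for a universal constant whose value may change from one occurrence to the next.

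\subsection{Estimation of Kendall's tau}

Let $\X_1,\ldots,\X_n$, $n\geqslant2$, be independent copies of a vector $\X$ with continuous margins. Enumerate the pairs $i<j$ as $(i_r,j_r)$, $r\in\{1,\ldots,p\}$, and let $h=(h_1,\ldots,h_p)^\top$, where
$h_r(\x,\y)=2\times\mathbbm{1}\{(x_{i_r}-y_{i_r})(x_{j_r}-y_{j_r})>0\}-1$.
The vector of Kendall's taus and its estimator are
\[
\tp=\E\, h(\X_1,\X_2),\qquad \tn=\frac{1}{n(n-1)}\sum_{\nu\neq\eta}h(\X_\nu,\X_\eta).
\]
Set $g(\x)=\E\,h(\x,\X)-\tp$ and $u(\x,\y)=h(\x,\y)-\tp-g(\x)-g(\y)$. The kernel $u$ is symmetric, and $\E\,u(\x,\X)=\bs{0}$ for every $\x$. Since $|h_r|\leqslant1$, we have $|g_r|\leqslant2$. Also $|u_r|\leqslant4$, because $u(\x,\y)=h(\x,\y)-\E\,h(\x,\X)-\E\,h(\y,\X)+\tp$. Substitution gives the decomposition of \cite{Hoeffding},
\begin{equation}\label{eq:hoeffding}
\sqrt n\,(\tn-\tp)=\frac{2}{\sqrt n}\sum_{\nu=1}^n g(\X_\nu)+\bs{R}_n,\qquad
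\bs{R}_n=\frac{1}{\sqrt n\,(n-1)}\sum_{\nu\neq\eta}u(\X_\nu,\X_\eta).
\end{equation}
Its linear part is centered and has covariance matrix $\Sig=4\,\mathrm{cov}\{g(\X)\}$. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\bs{P}_p=(P_{rs})$ be a nonrandom $p\times p$ matrix. Suppose that $\underline b>0$ and $B_n\geqslant1$ satisfy
\[
{\rm(M.1)}\ \min_{1\leqslant r\leqslant p}(\bs{P}_p\Sig\bs{P}_p^\top)_{rr}\geqslant\underline b,\qquad
{\rm(M.2)}\ \max_{1\leqslant r\leqslant p}\sum_{s=1}^p|P_{rs}|\leqslant B_n,
\]
and let $\Z_p\sim\mathcal{N}_p(\bs{0},\bs{P}_p\Sig\bs{P}_p^\top)$. Then, for a universal constant $\kappa$,
\begin{equation}\label{eq:main}
\sup_{E\in\mathcal{E}_p}\bigl|\Prob\{\sqrt n\,\bs{P}_p(\tn-\tp)\in E\}-\Prob(\Z_p\in E)\bigr|
\leqslant\kappa\left\{\frac{B_n^2\log^7(np)}{\underline b\,n}\right\}^{1/6}.
\end{equation}
\end{theorem}

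Theorem~2.1 of \cite{PND} assumes in addition that $\log p<\bar b n$, and bounds the same supremum by $\kappa(\underline b,\bar b)\{B_n^4\log^7(np)/n\}^{1/6}$. As $B_n\geqslant1$, it follows from \eqref{eq:main} with $\kappa(\underline b,\bar b)=\kappa\,\underline b^{-1/6}$. The smaller power of $B_n$ comes merely from standardizing the coordinates first.

To see how the proof works, write a rectangle as an orthant in dimension $m=2p$ and replace its indicator by a translate of $f(\alpha\x)$, where $f(\x)=1/(1+e^{x_1}+\dots+e^{x_m})$ and $\alpha$ is large. Shifting all coordinates changes $f$ at the rate $\psi=f(1-f)$. Replacing one summand by a Gaussian vector also causes an error of at most a multiple of $\psi$. Once $\nu$ summands have been replaced, the argument of $f$ contains a Gaussian vector of scale $\alpha\sqrt{\nu/n}$, and Lemma~\ref{lem:gauss} bounds the mean of $\psi$ by a multiple of the reciprocal of this scale. The errors can then simply be added, because $\sum_{\nu\leqslant n}\nu^{-1/2}\leqslant2\sqrt n$.

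\section{Asymptotic null distributions of the test statistics}\label{sec:null}

For a positive definite matrix $\bs{S}$, let $\Gamma(\bs{S})=\bs{B}(\bs{B}^\top\bs{S}^{-1}\bs{B})^{-1}\bs{B}^\top\bs{S}^{-1}$. The statistics of \cite{PND} are
\[
E_{np}=\|\bs{S}^{-1/2}\{\bs{I}_p-\Gamma(\bs{S})\}\tn\|_2^2,\qquad
M_{np}=\|\bs{S}^{-1/2}\{\bs{I}_p-\Gamma(\bs{S})\}\tn\|_\infty .
\]
Under $H_0$, one has $\{\bs{I}_p-\Gamma(\bs{S})\}\tp=\bs{0}$. For completeness, we record the resulting null distributions in both asymptotic regimes. The deductions are standard and appear in Appendix~\ref{app:null}.

\subsection{Fixed $d$, large $n$ asymptotics}

The first statement is Theorem~5.1 of \cite{PND}. It covers both statistics upon taking $\bs{P}_{np}=\bs{I}_p-\Gamma(\bs{S}_{np})$.

\begin{theorem}\label{thm:fixed}
Fix $d$. Let $\bs{S}_{np}$ and $\bs{P}_{np}$ be random $p\times p$ matrices such that $\bs{S}_{np}$ is positive definite and $\bs{P}_{np}\tp=\bs{0}$. Suppose that $n\bs{S}_{np}\to\bs{S}_p$ and $\bs{P}_{np}\to\bs{P}_p$ in probability, where the limits are nonrandom and $\bs{S}_p$ is positive definite. Let $\Z_p\sim\mathcal{N}_p(\bs{0},\bs{S}_p^\dag)$ with $\bs{S}_p^\dag=\bs{S}_p^{-1/2}\bs{P}_p\Sig\bs{P}_p^\top\bs{S}_p^{-1/2}$. Then $\bs{S}_{np}^{-1/2}\bs{P}_{np}\tn\rightsquigarrow\Z_p$, and
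\[
\|\bs{S}_{np}^{-1/2}\bs{P}_{np}\tn\|_2^2\rightsquigarrow\sum_k\lambda_k\chi^2_{\upsilon_k},\qquad
\|\bs{S}_{np}^{-1/2}\bs{P}_{np}\tn\|_\infty\rightsquigarrow\|\Z_p\|_\infty .
\]
Here the $\lambda_k$ are the distinct non-zero eigenvalues of $\bs{S}_p^\dag$, the $\upsilon_k$ are their multiplicities, and the chi-square variables are independent.
\end{theorem}

\subsection{High-dimensional asymptotics}

When $B_n$ is constant, the next statement gives Corollary~5.3 of \cite{PND}.

\begin{corollary}\label{cor:high}
Assume $H_0$ and take $\bs{S}=(1/n)\bs{I}_p$. Suppose that $\bs{P}_p=\bs{I}_p-\Gamma(\bs{I}_p)$ satisfies {\rm(M.1)} and {\rm(M.2)}, and that $B_n^2\log^7(np)\leqslant\bar b\,n^{1-\lambda}$ for some $\bar b>0$ and $\lambda\in(0,1)$. Then, with $\Z_p$ and $\kappa$ as in Theorem~\ref{thm:main},
\[
\sup_{E\in\mathcal{E}_1}|\Prob(M_{np}\in E)-\Prob(\|\Z_p\|_\infty\in E)|\leqslant2\kappa\,(\bar b/\underline b)^{1/6}\,n^{-\lambda/6}.
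\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

The proof uses no property of $h$ beyond its symmetry and the bound $|h_r|\leqslant1$, so it applies to every bounded $U$-statistic of order two. After standardization, the covariance matrix enters only through the fact that correlations are at most one. This matters for testing $H_0$, where $\bs{P}_p$ is a projection of rank $p-L$ and $\bs{P}_p\Sig\bs{P}_p^\top$ is therefore singular. The exponent $1/6$ is that of the original theorem, and we do not claim that it is optimal. For sums of independent bounded vectors, the sharp rate is given by \cite{CCKK26} and \cite{HC}, with considerably longer arguments.

\appendix

\section{Proofs from Section~\ref{sec:prelim}}\label{app:main}

\subsection{Auxiliary lemmas}

For every vector $\x\in\R^m$, adopt the convention $x_0=0$, and define
\[
\pi_r(\x)=\frac{e^{x_r}}{\sum_{s=0}^m e^{x_s}}\quad(0\leqslant r\leqslant m),\qquad f=\pi_0,\qquad \psi=f(1-f).
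\]
Then $\sum_{r=1}^m\pi_r=1-f$, and $\partial_s\pi_r=\pi_r\{\mathbbm{1}(r=s)-\pi_s\}$ for $s\geqslant1$. In particular,
\begin{equation}\label{eq:shift}
\frac{d}{dt}f(\x+t)=-\psi(\x+t).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\Z$ be a centered Gaussian vector in $\R^m$ with unit variances, and set $\gamma=\E\|\Z\|_\infty$. Then $\E\,\psi(\x+\alpha\Z)\leqslant\gamma/\alpha$ for all $\x\in\R^m$ and $\alpha>0$.
\end{lemma}

\noindent\textsc{Proof of Lemma~\ref{lem:gauss}.}
Let $\rho_{rs}=\E(Z_rZ_s)$, so that $\rho_{rs}\leqslant1=\rho_{rr}$. Gaussian integration by parts states that $\E\{Z_r\phi(\Z)\}=\sum_s\rho_{rs}\E\,\partial_s\phi(\Z)$ for smooth $\phi$ with bounded gradient. With all functions evaluated at $\x+\alpha\Z$, it gives
\[
\gamma\geqslant\E\sum_{r=1}^mZ_r\pi_r
=\alpha\,\E\Bigl(\sum_{r=1}^m\pi_r-\sum_{r,s=1}^m\rho_{rs}\pi_r\pi_s\Bigr)
\geqslant\alpha\,\E\{(1-f)-(1-f)^2\}=\alpha\,\E\,\psi,
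\]
as claimed. \qed

\begin{lemma}\label{lem:lindeberg}
Let $\Z$ and $\gamma$ be as in Lemma~\ref{lem:gauss}. Let $\Y_1,\ldots,\Y_n$ be independent centered vectors, each with the covariance matrix of $\Z$ and with $\|\Y_\nu\|_\infty\leqslant K$. Set $\W=n^{-1/2}\sum_\nu\Y_\nu$. Then, for all $\x\in\R^m$ and $0<\alpha\leqslant\sqrt n/K$,
\[
|\E f(\x+\alpha\W)-\E f(\x+\alpha\Z)|\leqslant C\gamma K\alpha^2/\sqrt n .
\]
\end{lemma}

\noindent\textsc{Proof of Lemma~\ref{lem:lindeberg}.}
Unit variances force $K\geqslant1$, so $\sigma=\alpha/\sqrt n$ satisfies $\sigma\leqslant\sigma K\leqslant1$.

\medskip\noindent{\it One replacement.}
Fix $\y,\vv\in\R^m$, write $\pi_r=\pi_r(\y)$, and put
\[
D(t)=\sum_{s=0}^m\pi_se^{tv_s},\qquad N(t)=\sum_{r=1}^m\pi_r|v_r|^3e^{tv_r},
\]
so that $f(\y+t\vv)=f(\y)/D(t)$. H\"older's inequality gives $|D^{(j)}|\leqslant N^{j/3}D^{1-j/3}$ for $j\in\{1,2,3\}$, whence
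\[
|(1/D)'''|=\Bigl|-\frac{D'''}{D^2}+\frac{6D'D''}{D^3}-\frac{6(D')^3}{D^4}\Bigr|\leqslant\frac{13N}{D^2}.
\]
By Jensen's inequality, $D(t)^{-2}\leqslant\sum_{s=0}^m\pi_se^{-2tv_s}$. Thus, for $t\in[0,1]$,
\[
\Bigl|\frac{d^3}{dt^3}f(\y+t\vv)\Bigr|\leqslant13\sum_{r=1}^m\sum_{s=0}^m f(\y)\pi_r\pi_s\,|v_r|^3e^{|v_r|+2|v_s|}.
\]
The weights $f(\y)\pi_r\pi_s$ do not depend on $\vv$, and they add up to $\psi(\y)$. If $\vv=\sigma\Y_\nu$, the mean of $|v_r|^3e^{|v_r|+2|v_s|}$ is at most $e^3\sigma^3\E|Y_{\nu r}|^3\leqslant e^3K\sigma^3$. If $\vv=\sigma\Z$, it is at most $\sigma^3\{\E(Z_1^6e^{2|Z_1|})\,\E e^{4|Z_1|}\}^{1/2}\leqslant CK\sigma^3$, by the Cauchy--Schwarz inequality. The second-order Taylor polynomial of $f$ at $\y$ has the same mean for these two choices of $\vv$. Hence, for all $\y\in\R^m$,
\begin{equation}\label{eq:swap}
|\E f(\y+\sigma\Y_\nu)-\E f(\y+\sigma\Z)|\leqslant CK\sigma^3\psi(\y).
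\end{equation}

\medskip\noindent{\it Summation.}
Let $\Z^{(1)},\ldots,\Z^{(n)}$ be independent copies of $\Z$, independent of the $\Y_\nu$, and set
$\bs{V}_\nu=\x+\sigma\sum_{\eta<\nu}\Z^{(\eta)}+\sigma\sum_{\eta>\nu}\Y_\eta$.
Telescoping, and applying \eqref{eq:swap} conditionally on $\bs{V}_\nu$, we get
\begin{align*}
|\E f(\x+\alpha\W)-\E f(\x+\alpha\Z)|
&=\Bigl|\sum_{\nu=1}^n\E\{f(\bs{V}_\nu+\sigma\Y_\nu)-f(\bs{V}_\nu+\sigma\Z^{(\nu)})\}\Bigr|\\
&\leqslant CK\sigma^3\sum_{\nu=1}^n\E\,\psi(\bs{V}_\nu).
\end{align*}
For $\nu\geqslant2$, the Gaussian part of $\bs{V}_\nu$ is distributed as $\sigma\sqrt{\nu-1}\,\Z$. Lemma~\ref{lem:gauss}, applied conditionally on the $\Y_\eta$, yields $\E\,\psi(\bs{V}_\nu)\leqslant\gamma/(\sigma\sqrt{\nu-1})$. For $\nu=1$, use $\psi\leqslant1/4\leqslant\E|Z_1|\leqslant\gamma/\sigma$. The last sum is therefore at most $3\gamma\sqrt n/\sigma$, and the claim follows because $\sigma^2\sqrt n=\alpha^2/\sqrt n$. \qed

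\begin{lemma}\label{lem:count}
Let $w$ be a real symmetric kernel with $|w|\leqslant K$ and $\E\,w(\x,\X)=0$ for all $\x$. For every even integer $q$ with $2\leqslant q\leqslant n$,
\[
\E\Bigl[\Bigl\{\sum_{\nu\neq\eta}w(\X_\nu,\X_\eta)\Bigr\}^q\Bigr]\leqslant(enqK)^q.
\]
\end{lemma}

\noindent\textsc{Proof of Lemma~\ref{lem:count}.}
Expand the power. Each term is bounded by $K^q$ and is labeled by a sequence of $2q$ indices. If some index occurs exactly once, integrating over that observation shows that the term has mean zero. Every other sequence takes its values in some $q$-element subset of $\{1,\ldots,n\}$. There are at most $\binom nq q^{2q}\leqslant(en/q)^qq^{2q}=(enq)^q$ such sequences. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

{\it Reduction to orthants.}
Divide the $r$-th row of $\bs{P}_p$ by $(\bs{P}_p\Sig\bs{P}_p^\top)_{rr}^{1/2}$, and let $\bs{A}$ be the matrix whose $m=2p$ rows are these rows and their negatives. Put $K=4B_n/\sqrt{\underline b}$. By (M.1) and (M.2), the absolute values in each row of $\bs{A}$ add up to at most $K/4$. All coordinates of $\Y_\nu=2\bs{A}g(\X_\nu)$ and of the kernel $\bs{A}u$ are thus bounded by $K$. Those of $\Y_\nu$ have mean zero and variance one; in particular, $K\geqslant1$.

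Let $\W=n^{-1/2}\sum_\nu\Y_\nu$, $\Z\sim\mathcal{N}_m(\bs{0},\bs{A}\Sig\bs{A}^\top)$ and $\gamma=\E\|\Z\|_\infty$. Every hyper-rectangle is an increasing union of bounded ones. In view of \eqref{eq:hoeffding}, it therefore suffices to compare, for a fixed $\y\in\R^m$,
\begin{equation}\label{eq:two}
\Prob(\W+\bs{A}\bs{R}_n\leqslant\y)\qquad\text{and}\qquad\Prob(\Z\leqslant\y).
\end{equation}

\medskip\noindent{\it Choice of scale.}
Let $q$ be the smallest even integer with $q\geqslant\log(nm)$, and set
\[
\varepsilon=(K^2q^7/n)^{1/6},\qquad\alpha=(q\sqrt n/K)^{1/3}.
\]
Since $q\leqslant5\log(np)$, it is enough to show that the probabilities in \eqref{eq:two} differ by at most $C\varepsilon$. We may assume that $\varepsilon\leqslant1$. Then $q\leqslant n$, $1/n\leqslant\varepsilon$, and $\alpha K/\sqrt n=\varepsilon^2/q^2\leqslant1$. For $t>0$, Jensen's inequality gives $e^{t\gamma}\leqslant2me^{t^2/2}\leqslant e^{q+t^2/2}$. Taking $t=\sqrt{2q}$ shows that $\gamma\leqslant\sqrt{2q}$, and so
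\begin{equation}\label{eq:balance}
\gamma K\alpha^2/\sqrt n=\gamma q/\alpha\leqslant\sqrt2\,\varepsilon .
\end{equation}

\medskip\noindent{\it The degenerate part.}
By Lemma~\ref{lem:count}, each coordinate of $\alpha\bs{A}\bs{R}_n$ has $L^q$ norm at most $2eq\,\alpha K/\sqrt n\leqslant2eq$. As $2e^2<15$, Markov's inequality and a union bound give
\begin{equation}\label{eq:remainder}
\Prob(\|\alpha\bs{A}\bs{R}_n\|_\infty>15q)\leqslant me^{-q}\leqslant1/n .
\end{equation}

\medskip\noindent{\it Comparison.}
For all $\x,\vv\in\R^m$ with $\|\vv\|_\infty\leqslant15q$,
\begin{equation}\label{eq:sandwich}
f(\x+16q)-1/n\leqslant\mathbbm{1}(\x+\vv\leqslant\bs{0})\leqslant f(\x-16q)+1/n .
\end{equation}
Indeed, $0\leqslant f\leqslant1$. If the indicator is one, then every $x_r\leqslant15q$, and $f(\x-16q)\geqslant1-me^{-q}$. If it is zero, then some $x_r>-15q$, and $f(\x+16q)\leqslant e^{-q}$.

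Let $G(t)=\E f\{\alpha(\Z-\y)+t\}$. Apply \eqref{eq:sandwich} with $\x=\alpha(\W-\y)$ and $\vv=\alpha\bs{A}\bs{R}_n$, and take expectations. By \eqref{eq:remainder}, the exceptional event costs at most $1/n$. By Lemma~\ref{lem:lindeberg} and \eqref{eq:balance}, replacing $\W$ by $\Z$ inside $f$ costs at most $C\varepsilon$. The first probability in \eqref{eq:two} thus lies in the interval
\[
\bigl[\,G(16q)-C\varepsilon,\ G(-16q)+C\varepsilon\,\bigr].
\]
So does the second, by \eqref{eq:sandwich} with $\x=\alpha(\Z-\y)$ and $\vv=\bs{0}$. Finally, \eqref{eq:shift} and Lemma~\ref{lem:gauss} give $|G'|\leqslant\gamma/\alpha$. The length of the interval is therefore at most $32\gamma q/\alpha+2C\varepsilon$, which by \eqref{eq:balance} is bounded by a universal multiple of $\varepsilon$. \qed

\section{Proofs from Section~\ref{sec:null}}\label{app:null}

\subsection{Proof of Theorem~\ref{thm:fixed}}

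Lemma~\ref{lem:count} with $q=2$ shows that $\bs{R}_n\to\bs{0}$ in $L^2$. By \eqref{eq:hoeffding} and the classical central limit theorem, $\sqrt n(\tn-\tp)\rightsquigarrow\mathcal{N}_p(\bs{0},\Sig)$. The inverse square root is continuous on positive definite matrices, so Slutsky's lemma gives
\[
\bs{S}_{np}^{-1/2}\bs{P}_{np}\tn=(n\bs{S}_{np})^{-1/2}\bs{P}_{np}\sqrt n\,(\tn-\tp)\rightsquigarrow\Z_p .
\]
Both norms converge in distribution by continuity. In an orthonormal eigenbasis of $\bs{S}_p^\dag$, the coordinates of $\Z_p$ are independent centered Normal variables whose variances are the eigenvalues. This identifies the law of $\|\Z_p\|_2^2$. \qed

\subsection{Proof of Corollary~\ref{cor:high}}

Under $H_0$, $M_{np}=\|\sqrt n\,\bs{P}_p(\tn-\tp)\|_\infty$. Theorem~\ref{thm:main}, applied to the cubes $[-t,t]^p$, shows that the distribution functions of $M_{np}$ and $\|\Z_p\|_\infty$ differ by at most $\kappa(\bar b/\underline b)^{1/6}n^{-\lambda/6}$. The same then holds for their left limits, so the probabilities of an interval differ by at most twice this amount. \qed

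\end{document}
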